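# The number of high-fidelity solves in self-trained reduced basis Bayesian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler for a PDE-constrained Bayesian inverse problem can train a reduced basis on its own samples while it runs. We bound the number of high-fidelity solves that this takes. For Metropolis–Hastings and related samplers we reproduce the high-fidelity chain exactly, path by path. A chain of length $T$ needs $O(T^{1/a})$ solves in expectation if the posterior covariance of the state and adjoint has eigenvalues $O(k^{-a})$, and $O((\log T)^{1/a})$ solves if they are $O(e^{-ck^a})$. These orders are optimal among all snapshot-based methods of the same accuracy, biased or not. We also prove that a certified version of the Stein variational reduced basis method of Chen and Ghattas reaches kernel Stein discrepancy $O(\varepsilon)$ with $O(\varepsilon^{-2})$ particles. Its number of solves is bounded, independently of the numbers of particles and steps, by a new width that lies between the posterior mean-square width and the Kolmogorov width. For nondegenerate misfits this number is $o(\log(1/\sigma))$ as the noise level $\sigma$ tends to zero.

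## 1. Introduction

When a Bayesian inverse problem is governed by a partial differential equation (PDE), each evaluation of the likelihood costs a high-fidelity solve, and a sampler needs many evaluations. The posterior often occupies a small part of the parameter space, so it is attractive to train a reduced basis (RB) only where the samples go. Such a method raises three difficulties. First, the reduced model biases the samples. Second, the samples determine the model and the model moves the samples, so convergence theory for a fixed target does not apply. Third, the samples keep visiting new parameters, and it is unclear how often the basis must be enriched.

Posterior-oriented reduced models were developed in [8, 11]. Chen and Ghattas [6] coupled a goal-oriented greedy algorithm to Stein variational gradient descent (SVGD) [20], with a tolerance that follows the size of the Stein gradient. They observed that the size of the basis hardly depends on the number of particles, and they left open a joint analysis in particles, iterations and RB error. Greedy convergence theory [4, 14] measures the worst error over the parameter set and does not see the posterior. The finite-particle SVGD rates of [2, 16] concern an exact, fixed score. For Markov chains, delayed acceptance [9] is exact but needs a solve for every accepted move. Local approximation MCMC [12] needs fewer solves, but is exact only asymptotically and relies on polynomial regression in the parameter space.

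In this work we prove three results. Throughout, $N$ is the number of enrichments, each of which costs at most four solves.

1. **Exact sampling** (Theorem 5.5). A stationary Metropolis–Hastings chain of length $T$ can be reproduced exactly with
$$\mathbb E N\le N_0+\sum_{k\ge1}\log_2(1+60\,T\lambda_k).$$
Here $\lambda_k$ are the eigenvalues of the posterior snapshot covariance and $N_0$ does not depend on $T$. The algorithm does not know the $\lambda_k$, and no mixing assumption is made. A companion bound covers arbitrary starting laws, tempering and lognormal coefficients.
2. **Optimality** (Theorem 5.7). For algebraic and stretched exponential spectra, no snapshot-based method attains the accuracy of $M$ independent samples with a smaller order of solves, in the worst case over problems with that spectrum.
3. **Stein variational reduced basis sampling** (Theorem 5.9). A certified version of the algorithm of [6] converges in discrete time with finitely many particles, and its number of solves is controlled by a *Stein width*.

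Several ingredients have precedents. Deciding a random comparison from bounds is the squeeze principle of adaptive rejection sampling [15]. It was used with quadrature bounds in Markov chains in [17] and with RB bounds for failure probabilities in [7]. Selection proportional to squared residuals comes from [13], our log-determinant count is close to the analysis of online row sampling [10], and determinant arguments for greedy bases appear in [14, 18]. The joint-density computation for SVGD is due to [2]. We handle feedback by a union bound in the spirit of sample compression [19].

The new observation for exact sampling is that the goal-oriented error is *quadratic* in the distance to the basis. A comparison therefore stays undecided with a probability bounded by that squared distance, and the chain performs residual sampling by itself. For SVGD, the relative tolerance of [6] both preserves the entropy decrease and localizes the training.

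Section 2 states the inverse problem and Section 3 the samplers. Section 4 presents the reduced models and algorithms, Section 5 proves the estimates, and Section 6 concludes.

## 2. Bayesian inversion

Let $\mu_0$ be a prior on a parameter space $\Theta$, possibly of infinite dimension. The state $u(\theta)$ lies in a separable real Hilbert space $V$, typically a finite element space, which we identify with its dual. The data are a noisy observation of $\mathcal Ou(\theta)$, where $\mathcal O:V\to\mathbb R^{n_y}$ is linear and $\omega=\|\mathcal O\|\in(0,\infty)$. We scale the data so that the noise is standard Gaussian. The posterior is
$$\mu_y(d\theta)\propto e^{-\eta(\theta)}\mu_0(d\theta),\qquad \eta(\theta)=\tfrac12|y-\mathcal Ou(\theta)|^2 .$$
When densities exist we denote them by $p_0$ and $p_y$.

## 3. Sampling methods

### 3.1. Threshold samplers

A *threshold sampler* is a randomized algorithm that accesses $\eta$ only through comparisons. In comparison $t$ it uses its past and fresh randomness to choose $\theta_t,\theta_t'\in\Theta$, $\beta_t,\beta_t'\in[0,1]$ and $c_t\in\mathbb R$. It then draws an independent standard exponential variable $U_t$ and receives the bit
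$$\mathbf 1\{H_t\le U_t\},\qquad H_t=\beta_t'\eta(\theta_t')-\beta_t\eta(\theta_t)+c_t. \tag{3.1}$$
The number $T$ of comparisons may be a stopping time.

Metropolis–Hastings is the case $\beta_t=\beta'_t=1$, with $c_t$ containing the prior and proposal ratios. We consider proposals that need no PDE solve, such as random walk, preconditioned Crank–Nicolson and independence proposals. Rejection sampling from the prior is the case $\beta_t=c_t=0$, $\beta'_t=1$. Annealed chains and parallel tempering are also of this form.

### 3.2. Stein variational gradient descent

For SVGD we take $\Theta=[-1,1]^d$. Let $K$ be a smooth positive definite kernel with $K(\theta,\theta)\le1$, such as the Gaussian kernel, with reproducing kernel Hilbert space $\mathcal H_K$ on $\Theta$. To keep the particles in $\Theta$ we use a boundary weight, as in [21]. Let $\mathcal H$ consist of the vector fields
$$\varphi_j(\theta)=(1-\theta_j^2)f_j(\theta),\qquad f\in\mathcal H_K^d,\qquad \|\varphi\|:=\|f\|.$$
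Then $|\varphi(\theta)|\le|f(\theta)|\le\|\varphi\|$. Define the Stein operator $\mathcal S$ and its representer $s(\theta)\in\mathcal H$ by
$$\mathcal S\varphi(\theta)=\operatorname{div}\varphi(\theta)+\nabla\log p_y(\theta)\cdot\varphi(\theta)=\langle s(\theta),\varphi\rangle .$$
The kernel Stein discrepancy of a probability measure $\nu$ is
$$\operatorname{KSD}(\nu)=\sup_{\|\varphi\|\le1}\int\mathcal S\varphi\,d\nu=\Big\|\int s\,d\nu\Big\|.$$
Integration by parts gives $\operatorname{KSD}(\mu_y)=0$. Exact SVGD moves each of the particles $\theta_1,\dots,\theta_M$ along the field $Q^*=M^{-1}\sum_m s(\theta_m)$.

## 4. Model reduction

### 4.1. Parametric PDE models

The state and the adjoint solve
$$A(\theta)u=F(\theta),\qquad A(\theta)^*\psi=\mathcal O^*(y-\mathcal Ou).$$

**Assumption 4.1.** The data depend measurably on $\theta$, and $\langle A(\theta)v,v\rangle\ge\alpha(\theta)\|v\|^2$ and $\|A(\theta)\|\le\gamma(\theta)$, with a computable $\alpha(\theta)>0$. We write $\kappa=\gamma/\alpha$.

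This is assumed throughout. The next assumption is needed only for SVGD.

**Assumption 4.2.** We have $\Theta=[-1,1]^d$, the functions $\alpha$ and $\gamma$ are constant, and $A$, $F$ and $\log p_0$ are $C^2$ on $\Theta$. We put $\rho_j=\sup_\theta\|\partial_jA\|/\alpha$ and $\rho=(\sum_j\rho_j^2)^{1/2}$.

The scaled pair $z=(\omega u,\alpha\psi/\omega)\in V^2$ solves $\mathcal Az=\mathcal F$, where
$$\mathcal A=\begin{pmatrix}A/\alpha&0\\ \mathcal O^*\mathcal O/\omega^2&A^*/\alpha\end{pmatrix},\qquad \mathcal F=\begin{pmatrix}\omega F/\alpha\\ \mathcal O^*y/\omega\end{pmatrix}.$$
The off-diagonal block has norm one, so
$$\langle\mathcal Av,v\rangle\ge\tfrac12\|v\|^2,\qquad \|\mathcal A\|\le2\kappa. \tag{4.1}$$

### 4.2. Goal-oriented approximations

We use one space $V_r\subset V$ for both equations. Let $z_r=(\omega u_r,\alpha\psi_r/\omega)$ be the Galerkin solution in $V_r^2$, and set
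$$\eta_r=\tfrac12|y-\mathcal Ou_r|^2,\qquad R=\mathcal F-\mathcal Az_r,\qquad b=\|R\|^2 .$$
Under Assumption 4.2 we also use the indicators
$$b_0=(1+2\rho)\|R\|^2,\qquad b_j=\|\partial_jR\|^2\quad(1\le j\le d).$$

If $A$ and $F$ have an affine decomposition with $J$ terms, these quantities are evaluated at a cost independent of $\dim V$. As usual, updating the residual norms after an enrichment takes $O(J)$ solves with the fixed inner product of $V$. Our counts refer to the parametric solves.

**Remark 4.3.** The indicator of [6] is the dual-weighted residual $\langle Au_r-F,\psi_r\rangle$, with separate state and adjoint spaces. It cannot support a general convergence theorem. If $A$ is symmetric, $F$ is constant and $\mathcal O=\langle F,\cdot\rangle$, every adjoint snapshot is a multiple of the state snapshot. That indicator then vanishes identically by Galerkin orthogonality, and the basis is never enriched.

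### 4.3. Adaptive algorithms

**Algorithm 1 (exact RB sampling).** Start with $V_r=\{0\}$ and run the threshold sampler. Answer comparison $t$ as follows.

1. Compute $H_t^r$, which is $H_t$ with $\eta_r$ in place of $\eta$, and $r_t=\beta_tb(\theta_t)+\beta'_tb(\theta'_t)$.
2. If $|U_t-H^r_t|>r_t$, return $\mathbf 1\{H_t^r\le U_t\}$.
3. Otherwise solve for $u$ and $\psi$ at $\theta_t$ and $\theta_t'$, add the four solutions to $V_r$, and return the bit (3.1).

For SVGD, let $s_r$ be defined like $s$ with $\eta_r$ in place of $\eta$. Fix $\Lambda\ge1$ such that, for all $\theta$, all $\varphi\in\mathcal H$ and all $V_r$, including $V_r=V$,
$$\|s_r(\theta)\|\le\Lambda,\quad \sum_j\|\partial_js_r(\theta)\|\le\Lambda,\quad \|\nabla\varphi(\theta)\|_F\le\Lambda\|\varphi\|,\quad \|\nabla^2\log p_y(\theta)\|\le\Lambda. \tag{4.2}$$
Such a constant exists because the kernel is smooth and differentiating the Galerkin equation twice bounds $\eta_r$ in $C^2$ uniformly in $V_r$.

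Given $\varepsilon\in(0,1]$, let $\bar\theta$ be the rounding of $\theta$ to a grid in $\Theta$ of at most $(8\Lambda/\varepsilon+1)^d$ points with $|\theta-\bar\theta|_\infty\le\varepsilon/(8\Lambda)$.

**Algorithm 2 (certified Stein variational RB method).** Draw $\theta_1,\dots,\theta_M$ independently from $\mu_0$. Set $V_r=\{0\}$ and $h=1/(10\Lambda^2)$. Repeat:

1. Compute $Q=M^{-1}\sum_ms_r(\theta_m)$ and $\Delta=M^{-1}\sum_m\sum_{j=0}^db_j(\bar\theta_m)$.
2. If $\Delta>\frac14\max(\|Q\|,\varepsilon)$, draw $(m,j)$ with probability $b_j(\bar\theta_m)/(M\Delta)$. Add $u$ and $\psi$ at $\bar\theta_m$ to $V_r$, together with $\partial_ju$ and $\partial_j\psi$ if $j\ge1$. Return to 1.
3. If $\|Q\|\le\varepsilon$, stop. Otherwise perform the transport step $\theta_m\leftarrow\theta_m+hQ(\theta_m)$ for all $m$.

## 5. Error and complexity estimates

### 5.1. Estimates for the potential and its gradient

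Define the weighted snapshot $Z=8\kappa^2z\in V^2$.

**Lemma 5.1.** For every $\theta$ and $V_r$,
$$|\eta-\eta_r|\le b,\qquad \tfrac14\operatorname{dist}^2(z,V_r^2)\le b\le\operatorname{dist}^2(Z,V_r^2).$$

*Proof.* Write $R=(R_1,R_2)$, $e_u=u-u_r$ and $G=\alpha A^{-1}$, so that $\|G\|\le1$. Then
$$\omega e_u=GR_1,\qquad \mathcal O^*(y-\mathcal Ou_r)=\omega R_2+A^*\psi_r .$$
Also $\langle Ae_u,\psi_r\rangle=0$, because $\psi_r\in V_r$. Expanding the square in $\eta$ gives
$$\eta-\eta_r=-\langle R_2,GR_1\rangle+\tfrac12|\omega^{-1}\mathcal OGR_1|^2. \tag{5.1}$$
The modulus is at most $\|R_1\|\|R_2\|+\frac12\|R_1\|^2\le\|R\|^2$. By (4.1) and Céa's lemma, $\|z-z_r\|\le4\kappa\operatorname{dist}(z,V_r^2)$. The bounds on $b$ follow from $R=\mathcal A(z-z_r)$ and (4.1). ∎

Under Assumption 4.2, define in $V^4$
$$Z_0=(\sqrt{1+2\rho}\,Z,\,0),\qquad Z_j=22\kappa^2(\rho_jz,\,\partial_jz)\quad(1\le j\le d).$$

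**Lemma 5.2.** Under Assumption 4.2,
$$|\nabla\eta-\nabla\eta_r|\le\sum_{j=0}^db_j,\qquad b_j\le\operatorname{dist}^2(Z_j,V_r^4)\quad(0\le j\le d).$$

*Proof.* Differentiate (5.1) and use $\|\partial_jG\|\le\rho_j$ to get
$$|\partial_j(\eta-\eta_r)|\le2\|R\|\|\partial_jR\|+2\rho_j\|R\|^2 .$$
Taking the Euclidean norm over $j$ and using $2xy\le x^2+y^2$ proves the first claim.

The second claim for $j=0$ is Lemma 5.1. For $j\ge1$, put $f=(\partial_j\mathcal A)(z-z_r)$, so that $\|f\|\le4\kappa\rho_j\operatorname{dist}(z,V_r^2)$. The vector
$$\partial_jR=f+\mathcal A(\partial_jz-\partial_jz_r)$$
is orthogonal to $V_r^2$, since $R(\theta)$ is so for every $\theta$. By (4.1), $\partial_jz_r$ therefore differs from the Galerkin projection of $\partial_jz$ by at most $2\|f\|$. Hence
$$\|\partial_jR\|\le8\kappa^2\operatorname{dist}(\partial_jz,V_r^2)+20\kappa^2\rho_j\operatorname{dist}(z,V_r^2).$$
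Conclude by Cauchy–Schwarz and $8^2+20^2\le22^2$. ∎

### 5.2. Volume estimates

**Lemma 5.3.** Let $x_1,\dots,x_n$ be vectors in a Hilbert space, each at distance at least one from the span of its predecessors. Let $B$ be a bounded positive semidefinite operator. Suppose that for each $i\le n$ there are $q_i>0$ and a subspace $X_i$ of dimension less than $i$ with $\langle x,Bx\rangle\ge q_i\operatorname{dist}^2(x,X_i)$ for all $x$. Then
$$\prod_{i=1}^n\langle x_i,Bx_i\rangle\ge\prod_{i=1}^nq_i .$$

*Proof.* Let $E$ be the span of the $x_i$ and $B_E$ the compression of $B$ to $E$. We have $B\ge q_i$ on $E\cap X_i^\perp$, which has dimension at least $n-i+1$. So the $i$-th smallest eigenvalue of $B_E$ is at least $q_i$. The Gram determinant of the $x_i$ is the product of the successive squared distances and is at least one. By Hadamard's inequality,
$$\prod_i\langle x_i,Bx_i\rangle\ge\det(\langle x_i,Bx_j\rangle)=\det B_E\cdot\det(\langle x_i,x_j\rangle)\ge\prod_iq_i. \qquad ∎$$

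We write $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$ for the eigenvalues of a positive trace class operator $\Sigma$, padded with zeros.

**Lemma 5.4.** Let $(\mathcal G_t)$ be a filtration, $x_t$ a $\mathcal G_{t-1}$-measurable vector and $I_t\in\mathcal G_t$ an event. Suppose that
$$p_t:=\mathbb P(I_t\mid\mathcal G_{t-1})\le\operatorname{dist}^2\big(x_t,\operatorname{span}\{x_l:l<t,\ I_l\text{ occurs}\}\big),$$
and that $\sum_t\mathbb E[x_t\otimes x_t]\preceq\Sigma$ with $\Sigma$ of trace class. Put $\tau_n=n^{-1}\sum_{k>n}\lambda_k(\Sigma)$. Then the number $N$ of events that occur satisfies
$$\mathbb EN\le\sum_k\log_2(1+\lambda_k(\Sigma)),\qquad \mathbb P(N\ge n)\le2\prod_{k=1}^n(\lambda_k(\Sigma)+\tau_n)^{1/n}. \tag{5.2}$$

*Proof.* For each event that occurs put $\hat x_t=x_t/\sqrt{p_t}$. Each of these vectors is at distance at least one from the span of its predecessors. The operator $Y=\sum_t\mathbf 1_{I_t}\hat x_t\otimes\hat x_t$ satisfies $\mathbb EY\preceq\Sigma$.

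Adding $\hat x_t\otimes\hat x_t$ to the preceding partial sum $Y_-$ multiplies $\det(I+Y_-)$ by $1+\langle\hat x_t,(I+Y_-)^{-1}\hat x_t\rangle$. This factor is at least two, because $(I+Y_-)^{-1}$ is the identity on the orthogonal complement of the earlier vectors. Thus $N\le\log_2\det(I+Y)$, and concavity of $\log\det$ gives the first bound.

For the second, let $\tau>\tau_n$ and $B=(\Sigma+\tau I)^{-1}$. Lemma 5.3 applies with $q_k=(\lambda_k(\Sigma)+\tau)^{-1}$ and $X_k$ spanned by the first $k-1$ eigenvectors. On $\{N\ge n\}$, the inequality of arithmetic and geometric means gives $\operatorname{tr}(BY)\ge n\prod_{k\le n}q_k^{1/n}$. On the other hand, $\mathbb E\operatorname{tr}(BY)\le\operatorname{tr}(B\Sigma)\le2n$. Apply Markov's inequality and let $\tau\downarrow\tau_n$. ∎

### 5.3. Complexity of exact sampling

Let $C_y=\int Z\otimes Z\,d\mu_y$ be the uncentered posterior snapshot covariance. Its eigenvectors form the proper orthogonal decomposition that infinitely many exact posterior samples would provide.

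**Theorem 5.5.** Algorithm 1 produces the same output as the high-fidelity threshold sampler run with the same random numbers. Its number $N$ of enrichments satisfies the following bounds.

(i) The bounds (5.2) hold with
$$\Sigma=4\,\mathbb E\sum_{t\le T}\big[\beta_t\,Z(\theta_t)\otimes Z(\theta_t)+\beta_t'\,Z(\theta_t')\otimes Z(\theta_t')\big],$$
whenever this operator has finite trace.

(ii) Consider $T$ steps of a Metropolis–Hastings chain for $\mu_y$ whose initial law is at most $W\mu_y$. Suppose that $Z(\Theta)$ is relatively compact. Then $N\le N_0+N'$, where $N'$ satisfies (5.2) with $\Sigma=60\,WT\,C_y$. The finite constant $N_0$ is the maximal length of a sequence in $Z(\Theta)$ whose terms each have squared distance more than $\frac12$ from the span of their predecessors.

*Proof.* By Lemma 5.1, $|H_t-H_t^r|\le r_t$. Hence every returned bit is correct, and the two runs coincide by induction.

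Let $\mathcal G_{t-1}$ contain everything generated before $U_t$, and let $I_t$ be the event of an enrichment in comparison $t$. After the sampler stops, let $I_t$ be empty and $x_t=0$. Among $(\beta_t,\theta_t)$ and $(\beta'_t,\theta'_t)$, let $(\beta,\theta)$ be the pair with the larger value of $\beta b(\theta)$.

(i) The density of $U_t$ is at most one, so
$$\mathbb P(I_t\mid\mathcal G_{t-1})\le2r_t\le4\beta b(\theta)\le\operatorname{dist}^2(x_t,V_r^2),\qquad x_t=2\sqrt\beta\,Z(\theta).$$
The space $V_r^2$ contains $x_l$ for every earlier enrichment $l$, so Lemma 5.4 applies.

(ii) An enrichment with $r_t>1$ has $\operatorname{dist}^2(Z(\theta),V_r^2)>\frac12$. There are at most $N_0$ of these, and $N_0$ is finite by compactness.

Let $N'$ count the remaining enrichments, and let $a_t=\min(1,e^{-H_t})$ be the acceptance probability. If $r_t\le1$, the interval $[H_t^r-r_t,H_t^r+r_t]$ lies in $[H_t-2,\infty)$, where the density of $U_t$ is at most $e^2a_t$. Therefore
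$$\mathbb P(I_t\cap\{r_t\le1\}\mid\mathcal G_{t-1})\le4e^2a_tb(\theta),$$
and Lemma 5.4 applies with $x_t=2e\sqrt{a_t}\,Z(\theta)$.

By invariance, every state of the chain has law at most $W\mu_y$. The law of $\theta_t'$ weighted by $a_t$ is dominated by the law of the next state. Hence $\mathbb E[x_t\otimes x_t]\preceq8e^2WC_y\preceq60\,WC_y$. ∎

**Corollary 5.6.** Let $C$ be a fixed trace class operator. Suppose that $\Sigma\preceq TC$ in either part of Theorem 5.5, with $T$ deterministic. Then, as $T\to\infty$:

- $\mathbb EN=o(T)$;
- $\mathbb EN=O(T^{1/a})$ if $\lambda_k(C)=O(k^{-a})$ with $a>1$;
- $\mathbb EN=O((\log T)^{1/a})$ if $\lambda_k(C)=O(e^{-ck^a})$ with $a,c>0$.

*Proof.* The first claim follows from (5.2) by dominated convergence. The second follows from
$$\sum_k\log(1+Tk^{-a})\le T^{1/a}\int_0^\infty\log(1+x^{-a})\,dx .$$
In the third case, $\lambda_k(\Sigma)+\tau_n=O(Te^{-ck^a/2})$ for $k\le n$. The second bound in (5.2) gives $\mathbb P(N\ge n)=O(Te^{-c'n^a})$ for some $c'>0$, with $N'$ in place of $N$ in part (ii). Bound this probability also by one and sum over $n$. ∎

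**Example.** Consider diffusion with coefficient $\bar a+\sum_{j\ge1}\theta_ja_j$ and the uniform prior on $[-1,1]^{\mathbb N}$. Suppose that $\sum_jm_j|a_j|\le\bar a-c$ for some $c>0$ and weights $m_j>1$ with $(1/m_j)\in\ell^q$. Then best $k$-term Legendre approximations converge in $L^2(\mu_0;V)$ at the rate $k^{-1/q}$ [1, Theorem 1.2 and (11)].

Apply this to $u$ and to the $n_y$ solutions whose loads are the observation functionals. The adjoint is a combination of the latter with bounded coefficients, and $d\mu_y/d\mu_0$ is bounded. Thus $\lambda_k(C_y)=O(k^{-1-2/q})$. The set of coefficients is compact in $L^\infty$, so Theorem 5.5(ii) applies. An exact chain started from the prior needs $O(T^{q/(q+2)})$ solves in expectation, with infinitely many parameters.

### 5.4. A lower bound

A *snapshot method* knows $\mu_0$, $F$, $\mathcal O$, $y$ and a family to which $A$ belongs. It accesses $A$ in two ways.

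- At unit cost, it obtains $u(\theta)$ and $\psi(\theta)$ at a parameter $\theta\in\Theta$ of its choice.
- Free of charge, it applies any $A(\theta)$ or $A(\theta)^*$ to any linear combination of $F$, the observation functionals and the snapshots obtained so far.

All other computation and randomization is free. This class contains Algorithm 1, Galerkin models on snapshot spaces with their residuals, and all surrogates fitted to forward evaluations.

**Theorem 5.7.** There are absolute constants $c,C>0$ with the following property. Let $\lambda_1\ge\dots\ge\lambda_d>0$ have sum at most $\frac12$. There is a family of symmetric affine problems with $\kappa=3$, $\operatorname{tr}C_y\le C$ and $\lambda_{k+2}(C_y)\le C\lambda_k$ for which the following holds.

Suppose that a snapshot method returns a random signed measure $\hat\mu$ such that
$$\mathbb E|\hat\mu(g)-\mu_y(g)|^2\le\operatorname{Var}_{\mu_y}(g)/M \tag{5.3}$$
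for every function $g$ and every problem of the family. Then its expected cost on each problem is at least
$$\tfrac12\,\#\{k:M\lambda_k\ge C\}.$$
If $\hat\mu$ is also unbiased, the expected cost is at least $c\sum_k\min(1,M\lambda_k)$.

*Proof.* Let $\Theta=\{0,e_1,\dots,e_d\}\subset\mathbb R^d$ with $\mu_0(e_k)=\lambda_k$. Let $V$ have the orthonormal basis $v_0,\dots,v_d$. For $\xi\in\{-1,1\}^d$ put
$$A_\xi(\theta)=I+\tfrac14\sum_k\theta_k\big(v_0\otimes v_k+v_k\otimes v_0+\xi_k\,v_k\otimes v_k\big).$$
Take $F=v_0$, $\mathcal O=\langle v_0,\cdot\rangle$, $y=0$, $\alpha=\frac12$ and $\gamma=\frac32$. Then $\mathcal Ou(0)=1$, while $\mathcal Ou(e_k)$ is $20/19$ if $\xi_k=1$ and $12/11$ if $\xi_k=-1$. In particular $\frac12\le\eta\le\frac35$ and $\mu_y\le2\mu_0$.

The snapshots are uniformly bounded, and both components of $Z(e_k)$ lie in $\operatorname{span}\{v_0,v_k\}$. After the two directions $(v_0,0)$ and $(0,v_0)$ are projected out, $Z(0)$ vanishes and the $Z(e_k)$ are mutually orthogonal. Interlacing gives the spectral bounds, for the prior covariance as well as for $C_y$.

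Fix $\xi$ and $k$, and let $\xi'$ differ from $\xi$ only in entry $k$. Run the method on both problems with the same random numbers. Until it solves at $e_k$, its snapshots have no $v_k$ component, so it receives the same answers in both runs. The outputs therefore agree outside the event $E_k$ that it solves at $e_k$.

Let $\delta$ be the difference of the two posterior masses of $e_k$. The two likelihood values at $e_k$ differ by a fixed amount and $\mu_0(0)\ge\frac12$, so $|\delta|\ge c_1\lambda_k$ with $c_1>0$ absolute. Let $D$ be the difference of the two estimates $\hat\mu(e_k)$. By (5.3), $\mathbb E(D-\delta)^2\le8\lambda_k/M$. Since $D=0$ outside $E_k$,
$$(1-\mathbb P(E_k))\,\delta^2\le8\lambda_k/M .$$
Thus $\mathbb P(E_k)\ge\frac12$ when $M\lambda_k\ge16/c_1^2$. In the unbiased case, Cauchy–Schwarz gives
$$\delta^2=(\mathbb ED)^2\le\mathbb P(E_k)(\delta^2+8\lambda_k/M),$$
so $\mathbb P(E_k)\ge c\min(1,M\lambda_k)$. Sum over $k$. ∎

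For $\lambda_k\asymp k^{-a}$ or $\lambda_k\asymp e^{-ck^a}$ and $d$ large, the lower bound has order $M^{1/a}$ or $(\log M)^{1/a}$. On the same family, rejection sampling yields $M$ independent posterior samples, and hence (5.3), with $\mathbb ET\le2M$. By Wald's identity, the operator in Theorem 5.5(i) is at most $8M\int Z\otimes Z\,d\mu_0$. The calculation in Corollary 5.6 then shows that Algorithm 1 attains both orders. Exactness thus costs only a constant factor here.

### 5.5. Complexity of the Stein variational method

For a subspace $X\subset V^4$ let $g_X(\theta)=\sum_{j=0}^d\operatorname{dist}^2(Z_j(\theta),X)$. We define the *Stein width*
$$w_k(\varepsilon)=\inf_{\dim X\le k}\ \sup_\nu\ \frac{\int g_X\,d\nu}{\max(\varepsilon,\operatorname{KSD}(\nu))},$$
where $\nu$ ranges over the probability measures on $\Theta$. It asks for high accuracy only under measures of small discrepancy. Taking $\nu=\mu_y$ gives the first of the inequalities
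$$\inf_{\dim X\le k}\int g_X\,d\mu_y\ \le\ \varepsilon\,w_k(\varepsilon)\ \le\ D_k:=\inf_{\dim X\le k}\sup_\theta g_X(\theta). \tag{5.4}$$
The left side is the squared posterior mean-square width of the snapshots. The right side is their squared Kolmogorov width, which tends to zero by compactness.

We first analyze one transport step with a fixed space. Write $x=(\theta_1,\dots,\theta_M)$ and $P(x)=\prod_mp_y(\theta_m)$.

**Lemma 5.8.** Let Assumption 4.2 hold and $M\ge16\Lambda/\varepsilon^2$. For fixed $V_r$, the transport step is an injective $C^1$ map $\Psi:\Theta^M\to\Theta^M$. At every $x$ with $\|Q\|\ge\varepsilon$ and $\|Q^*-Q\|\le\|Q\|/2$,
$$P(\Psi x)\det D\Psi(x)\ge\exp\Big(\frac{M\varepsilon^2}{80\Lambda^2}\Big)P(x).$$

*Proof.* Each coordinate moves by $h(1-\theta_j^2)f_j$ with $h|f_j|\le h\Lambda\le\frac1{10}$, so it stays in $[-1,1]$.

We have $D\Psi=I+h(J_1+J_2)$. Here $J_1$ is block diagonal with blocks $\nabla Q(\theta_m)$, and column $j$ of block $(m,m')$ of $J_2$ is $M^{-1}[\partial_js_r(\theta_{m'})](\theta_m)$. By (4.2),
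$$\|J_1\|\le\Lambda^2,\qquad \|J_1\|_F^2\le M\Lambda^2\|Q\|^2,\qquad \|J_2\|_F\le\Lambda,\qquad |\operatorname{tr}J_2|\le\Lambda .$$
Hence $\|D\Psi-I\|\le\frac15$, and $\Psi$ is injective on the convex set $\Theta^M$.

The power series of the logarithm gives $\log\det(I+Y)\ge\operatorname{tr}Y-\|Y\|_F^2$ for $\|Y\|\le\frac12$. Combining this with Taylor's formula for $\log p_y$,
$$\log\frac{P(\Psi x)\det D\Psi(x)}{P(x)}\ge h\sum_m\mathcal SQ(\theta_m)-h\Lambda-2h^2\Lambda^2(M\|Q\|^2+1)-\tfrac12h^2\Lambda M\|Q\|^2 .$$
The sum equals $M\langle Q^*,Q\rangle\ge M\|Q\|^2/2$. With $h=1/(10\Lambda^2)$, the right side is therefore at least
$$hM\|Q\|^2/4-2h\Lambda\ge hM\varepsilon^2/8. \qquad ∎$$

**Theorem 5.9.** Let Assumption 4.2 hold and $M\ge16\Lambda/\varepsilon^2$. Algorithm 2 stops almost surely, and the empirical measure of its final particles has $\operatorname{KSD}\le\frac32\varepsilon$ with respect to the true posterior. For all integers $n,L\ge1$,
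$$\mathbb P(N\ge n)\le\prod_{i=1}^n66\,w_{\lfloor i/2\rfloor}(\varepsilon), \tag{5.5}$$
$$\mathbb P(N\le n\text{ and at least }L\text{ transport steps occur})\le(1+L\Gamma)^n\exp\Big(M\sup\eta-\frac{M\varepsilon^2L}{80\Lambda^2}\Big), \tag{5.6}$$
where $\Gamma=(d+1)(8\Lambda/\varepsilon+1)^d$.

*Proof.* **Accuracy.** We have $\|s-s_r\|\le|\nabla\eta-\nabla\eta_r|$ pointwise. By (4.2), rounding changes each of $s$ and $s_r$ by at most $\varepsilon/8$. Lemma 5.2 therefore gives $\|Q^*-Q\|\le\Delta+\varepsilon/4$. Whenever line 3 is reached,
$$\|Q^*-Q\|\le\tfrac12\max(\|Q\|,\varepsilon). \tag{5.7}$$
At termination this yields $\|Q^*\|\le\frac32\varepsilon$.

**Enrichments.** Consider the $i$-th enrichment, and let $\bar\nu$ be the empirical measure of the rounded particles. Since $\max(\|Q\|,\varepsilon)<4\Delta$ and $\operatorname{KSD}(\bar\nu)\le\|Q\|+\varepsilon/8+\Delta$,
$$\max(\varepsilon,\operatorname{KSD}(\bar\nu))\le6\Delta. \tag{5.8}$$
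For the selected pair $(m,j)$ put $x_i=Z_j(\bar\theta_m)/b_j(\bar\theta_m)^{1/2}$. By Lemma 5.2, this vector is at distance at least one from $V_r^4$, which contains $x_1,\dots,x_{i-1}$. For every fixed subspace $X$, the selection rule gives
$$\mathbb E[\operatorname{dist}^2(x_i,X)\mid\text{past}]\le\Delta^{-1}\int g_X\,d\bar\nu. \tag{5.9}$$

For each $l\ge0$ with $2^l\le n$, fix a number $w'_l>w_{2^l-1}(\varepsilon)$. Choose a subspace of dimension at most $2^l-1$ for which the supremum defining the width is at most $w'_l$, and let $P_l$ be its orthogonal projector. Set
$$B=\sum_l\frac{2^l}{2n\,w'_l}(I-P_l).$$
Since $\sum_l2^l\le2n$, the bounds (5.8) and (5.9) give $\mathbb E[\langle x_i,Bx_i\rangle\mid\text{past}]\le6$. By successive conditioning,
$$\mathbb E\Big[\mathbf 1_{\{N\ge n\}}\prod_{i\le n}\langle x_i,Bx_i\rangle\Big]\le6^n .$$
Lemma 5.3 applies with $q_i=i/(4nw'_l)$ for $2^l\le i<2^{l+1}$. Therefore $\mathbb P(N\ge n)\le6^n\prod_iq_i^{-1}$. Let $w'_l$ decrease to $w_{2^l-1}(\varepsilon)\le w_{\lfloor i/2\rfloor}(\varepsilon)$. Since $n^n/n!\le e^n$ and $24e<66$, this proves (5.5).

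**Transport steps.** Call a list of at most $n$ triples (step number at most $L$, grid point, index $j$) a *schedule*. There are at most $(1+L\Gamma)^n$ schedules. Each determines the spaces used in the first $L$ steps, and hence an injective composition $\Psi_L\circ\dots\circ\Psi_1$ of maps as in Lemma 5.8.

For a fixed schedule, let $E$ be the set of initial configurations for which the two conditions of Lemma 5.8 hold at all $L$ steps. Multiply the $L$ inequalities, integrate over $E$ and change variables. This gives
$$\mu_y^{\otimes M}(E)\le\exp\big(-M\varepsilon^2L/(80\Lambda^2)\big).$$
By (5.7), on the event in (5.6) the initial configuration lies in the set $E$ of the schedule that the algorithm followed. A union bound and $\mu_0\le e^{\sup\eta}\mu_y$ prove (5.6).

Finally, (5.4) and (5.5) show that $N<\infty$ almost surely. Letting $L\to\infty$ in (5.6) shows that the algorithm stops. ∎

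**Corollary 5.10.** In Theorem 5.9, let
$$n=\lceil C\varepsilon^{-1/a}\rceil\ \text{ if } D_k=O(k^{-a}),\qquad n=\lceil C(\log(2/\varepsilon))^{1/a}\rceil\ \text{ if } D_k=O(e^{-ck^a}),$$
with $C$ large and independent of $\varepsilon$ and $M$. With probability at least $1-2^{1-n}$, Algorithm 2 uses fewer than $n$ enrichments and $O(\varepsilon^{-2}+n\log(2/\varepsilon))$ transport steps.

*Proof.* The geometric mean of $D_{\lfloor i/2\rfloor}$ over $i\le n$ is $O(n^{-a})$ in the first case and $O(e^{-c'n^a})$ in the second. By (5.4), the bound (5.5) is at most $2^{-n}$. Since $M\varepsilon^2\ge16\Lambda$, the bound (5.6) is at most $2^{-n}$ when $L$ is a large multiple of $\varepsilon^{-2}+n\log(2/\varepsilon)$. ∎

Because $D_k$ is a squared width, the snapshots need only be approximated to accuracy of order $\sqrt\varepsilon$.

### 5.6. The small-noise limit

The Stein width can be much smaller than the upper bound in (5.4). Let $\mathcal O=\mathcal O_1/\sigma$ and $y=y_1/\sigma$, with $\mathcal O_1$ and $y_1$ fixed and $\sigma\le1$. Then $\Phi=\sigma^2\eta$ and $\sigma Z_j$ do not depend on $\sigma$. We assume that there are a finite set $\Theta_*\subset\Theta$ and $c>0$ with
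$$\sum_j(1-\theta_j^2)(\partial_j\Phi(\theta))^2\ge c\operatorname{dist}^2(\theta,\Theta_*)\qquad(\theta\in\Theta). \tag{5.10}$$
This holds if the stationary points of $\Phi$ in the interior and on every face are nondegenerate, with nonzero normal derivatives on the faces, vertices included. Convexity is not required.

**Corollary 5.11.** Let Assumption 4.2 and (5.10) hold, and let $K$ be a fixed Gaussian kernel. Fix $\varepsilon$ and choose $M$ as in Theorem 5.9. Then $N/\log(1/\sigma)\to0$ in probability as $\sigma\to0$.

*Proof.* Constants below do not depend on $\sigma$. The space $\mathcal H_K$ contains the polynomials times a Gaussian, so it is dense in $C^1(\Theta)$. Approximate $-\nabla\Phi$ in $C^1$ and correct the values on $\Theta_*$. This gives $f\in\mathcal H_K^d$ with
$$|f+\nabla\Phi|^2\le\tfrac c2\operatorname{dist}^2(\cdot,\Theta_*).$$
By (5.10) and Young's inequality, the corresponding field $\varphi\in\mathcal H$ satisfies $-\varphi\cdot\nabla\Phi\ge\frac c4\operatorname{dist}^2(\cdot,\Theta_*)$. Hence $\mathcal S\varphi\ge\frac c{4\sigma^2}\operatorname{dist}^2(\cdot,\Theta_*)-C$, and for every $\nu$,
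$$\sigma^{-2}\int\operatorname{dist}^2(\theta,\Theta_*)\,d\nu\le C(1+\operatorname{KSD}(\nu)). \tag{5.11}$$

Let $k_0=(d+1)\#\Theta_*$. For $k\ge k_0$, choose $X$ of dimension at most $k$ that contains all $Z_j(\theta_*)$, $\theta_*\in\Theta_*$, and approximates the first derivatives of the $\sigma Z_j$ uniformly. These derivatives form a compact set. Integrating along the segment from the nearest point of $\Theta_*$ gives
$$g_X\le\delta_k\,\sigma^{-2}\operatorname{dist}^2(\cdot,\Theta_*),$$
with $\delta_k\to0$ independent of $\sigma$. By (5.11), $w_k(\varepsilon)\le C\delta_k/\varepsilon$ for $k\ge k_0$. For $k<k_0$ we have $w_k(\varepsilon)\le C/(\varepsilon\sigma^2)$.

Now (5.5) gives $\mathbb P(N\ge n)\le\sigma^{-4k_0}a_n^n$, where $a_n\to0$ does not depend on $\sigma$. For any $c'>0$ and $n=\lceil c'\log(1/\sigma)\rceil$, this tends to zero. ∎

By comparison, Lemma 5.1 shows that a fixed space with $b\le\varepsilon$ on all of $\Theta$ must approximate every state to accuracy $O(\sigma)$. Its dimension is at least of order $\log(1/\sigma)$ if the Kolmogorov widths are bounded below by an exponential. It is at least a power of $1/\sigma$ if they decay only algebraically. In these cases the adaptive basis is provably smaller than any uniformly certified one, although the particles start from the prior.

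## 6. Conclusion

A reduced basis trained on the sampler's own points gives exact Markov chains with a sublinear, and often polylogarithmic, number of PDE solves. The count is governed by the posterior snapshot covariance, and its order is optimal for algebraic and stretched exponential spectra. The same quadratic error bound gives a joint analysis of particles, iterations and solves for a Stein variational reduced basis method.

The results have the following limits, which suggest further work. (i) For irregular spectra, the upper bound and the lower bound for unbiased methods can differ by a logarithm, and the lower bound concerns snapshot methods only. (ii) The Stein result assumes bounded parameters, a fixed kernel and a fixed step size. It changes the indicator and the selection rule of [6], and we prove no matching lower bound for it. (iii) The kernel Stein discrepancy is insensitive to the weights of well-separated modes, so guarantees in stronger metrics would need further assumptions.

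## References

[1] M. Bachmayr, A. Cohen, G. Migliorati, *Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients*, arXiv:1509.07045.

[2] S. Banerjee, K. Balasubramanian, P. Ghosal, *Improved finite-particle convergence rates for Stein variational gradient descent*, arXiv:2409.08469.

[3] R. Becker, R. Rannacher, *An optimal control approach to a posteriori error estimation in finite element methods*, Acta Numer. 10 (2001). (Background for the dual-weighted identity (5.1).)

[4] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk, *Convergence rates for greedy algorithms in reduced basis methods*, SIAM J. Math. Anal. 43 (2011).

[5] G. Rozza, D. B. P. Huynh, A. T. Patera, *Reduced basis approximation and a posteriori error estimation for affinely parametrized elliptic coercive partial differential equations*, Arch. Comput. Methods Eng. 15 (2008). (Background for the residual bounds of Section 4.2.)

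[6] P. Chen, O. Ghattas, *Stein variational reduced basis Bayesian inversion*, arXiv:2002.10924. (Lemmas 5.1 and 5.2 above adapt its estimates for the potential and its gradient.)

[7] P. Chen, A. Quarteroni, *Accurate and efficient evaluation of failure probability for partial differential equations with random input data*, Comput. Methods Appl. Mech. Engrg. 267 (2013).

[8] P. Chen, C. Schwab, *Sparse-grid, reduced-basis Bayesian inversion*, Comput. Methods Appl. Mech. Engrg. 297 (2015).

[9] J. A. Christen, C. Fox, *Markov chain Monte Carlo using an approximation*, J. Comput. Graph. Statist. 14 (2005).

[10] M. B. Cohen, C. Musco, J. Pachocki, *Online row sampling*, Theory Comput. 16 (2020).

[11] T. Cui, Y. Marzouk, K. Willcox, *Data-driven model reduction for the Bayesian solution of inverse problems*, arXiv:1403.4290.

[12] A. D. Davis, Y. Marzouk, A. Smith, N. Pillai, *Rate-optimal refinement strategies for local approximation MCMC*, arXiv:2006.00032.

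[13] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput. 2 (2006).

[14] R. DeVore, G. Petrova, P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, arXiv:1204.2290.

[15] W. R. Gilks, P. Wild, *Adaptive rejection sampling for Gibbs sampling*, Appl. Statist. 41 (1992).

[16] Y. He, K. Balasubramanian, S. Banerjee, P. Ghosal, *Finite-particle rates for regularized Stein variational gradient descent*, arXiv:2602.05172.

[17] C. Li, S. Sra, S. Jegelka, *Gaussian quadrature for matrix inverse forms with applications*, ICML 2016.

[18] Y. Li, J. W. Siegel, *Entropy-based convergence rates of greedy algorithms*, arXiv:2304.13332.

[19] N. Littlestone, M. Warmuth, *Relating data compression and learnability*, manuscript, 1986.

[20] Q. Liu, D. Wang, *Stein variational gradient descent: a general purpose Bayesian inference algorithm*, NeurIPS 2016.

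[21] C. J. Oates, J. Cockayne, F.-X. Briol, M. Girolami, *Convergence rates for a class of estimators based on Stein's method*, Bernoulli 25 (2019).
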